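\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\g}{\mathbf{g}}

\title{On the Minimum Upload Cost and the Price of Optimal Access in Capacity-Achieving Fixed-Length PIR from MDS Coded Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $M$ records are stored on $N$ non-colluding servers with an $[N,K]$ MDS code, and that private information retrieval (PIR) must run at capacity with answers of fixed length. Xu and Zhang found the least sub-packetization and access number of linear schemes in this model, using queries of length exponential in $M$. We determine how short the queries can be. The least number of possible queries per server is exactly $\tau^{M-1}$, where $\tau$ is an invariant of the code. The lower bound holds for linear schemes, and for all schemes when $K\ge2$. For almost all MDS codes and almost all Reed--Solomon codes over a large field, $\tau$ is an explicit function of $K/N$ that is at most $\lceil N^2/(K(N-K))\rceil$. At code rates bounded away from $0$ and $1$, these codes therefore need $O(1)$ bits of upload per record and server. Earlier schemes use about $\log_2 n$ bits, where $n=N/\gcd(N,K)$. At the same rates we show that schemes with optimal access need $(1+o(1))\log_2\log_2 n$ bits, and that this many suffice.
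\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{CGKS}, a user fetches one of $M$ records from $N$ servers, and no single server may learn which one. The \emph{rate} of a scheme is the record size divided by the download size, and the best possible rate is the \emph{capacity}. Once the capacity is known, one asks what it costs to attain it. Three costs have received most attention. The \emph{sub-packetization} $L$ is the number of symbols in a record. The \emph{access number} $\omega$ is the number of stored symbols that the servers read. The \emph{upload cost} of a server is the logarithm of the number of queries that it may receive.

\emph{Replication-based PIR:} Sun and Jafar \cite{SJ} found the capacity. Tian, Sun and Chen \cite{TSC} showed that $N^{M-1}$ queries per server are necessary and sufficient within a class that contains the linear schemes. Sun and Jafar \cite{SJLDC} obtained the same value for arbitrary schemes whose answers all have the same length.

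\emph{Coded PIR:} Let the records be stored with an $[N,K]$ MDS code, and put
\[
d=\gcd(N,K),\qquad n=N/d,\qquad k=K/d,\qquad \rho=K/N .
\]
Banawan and Ulukus \cite{BU} proved that the capacity is $(1+\rho+\dots+\rho^{M-1})^{-1}$. For linear schemes with fixed answer lengths, Xu and Zhang \cite{XZ} showed that capacity requires $L\ge Kn^{M-1}$ and $\omega\ge ML$, and they met both bounds with one scheme. That scheme permutes the sub-packets at random, so its queries have length exponential in $M$. Zhu et al.\ \cite{ZYQT} and Zhou et al.\ \cite{ZTSL} later showed that $L=K(n-k)$ suffices if the answer lengths may vary. The smallest upload that we know of is in \cite{ZTSL}, with $\min\{n^{M-1},(\max\{k,n-k\}+1)^M\}$ queries per server. We know of no earlier determination of the optimum for $K\ge2$.

This paper asks how far the queries in the model of Xu and Zhang can be shortened, and whether their optimal access $\omega=ML$ can be kept. Let $\rho^-<\rho<\rho^+$ be the two neighbours of $\rho$ among the fractions with denominator at most $n$, and define
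\begin{equation}\label{eq:taustar}
\tau^*=1+\left\lfloor\frac{1}{\rho^+(1-\rho^-)}\right\rfloor\ \le\ \left\lceil\frac1{\rho(1-\rho)}\right\rceil .
\end{equation}
We prove three results about capacity-achieving schemes with fixed answer lengths and $M\ge2$. The constructions are linear. The lower bounds assume linearity only when $K=1$.

\begin{enumerate}
\item For every MDS generator matrix $G$, the least number of queries per server is exactly $\tau(G)^{M-1}$, where $\tau(G)$ is defined in Section~\ref{sec:tilings}. Variable answer lengths save at most a factor independent of $M$.
\item We always have $\tau(G)\ge\tau^*$. Over a large field, equality holds for almost all Reed--Solomon codes and almost all MDS codes. For almost all MDS codes the optimum is reached with $L=K(n-k)n^M$, which is $n(n-k)$ times the bound of \cite{XZ}.
\item With optimal access, the least number of queries per server lies between $\kappa^{M-1}$ and $\kappa^M$, where $\kappa$ depends only on $N$ and $K$. For $\rho$ bounded away from $0$ and $1$, we have $\kappa=(\log n)^{1+o(1)}$, while $\tau^*$ stays bounded.
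\end{enumerate}

For instance, $\tau^*\le5$ whenever $0.28\le\rho\le0.72$, however many servers there are. Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\caption{The base $b$ when the number of queries per server grows as $b^M$}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|c|c|}\hline
$[N,K]$ & $[7,3]$ & $[14,10]$ & $[20,17]$ & $[80,29]$ & $[255,223]$\\\hline
Zhou et al.\ \cite{ZTSL} & 5 & 6 & 18 & 52 & 224\\\hline
$\tau^*$ & 4 & 5 & 8 & 5 & 10\\\hline
\end{tabular}
\end{table}

Several tools come from earlier work. Our scheme extends the product construction of \cite{SJLDC} and cancels interference as in \cite{TGE}. The new point is that it uses subspaces in general position where earlier schemes use sets of sub-packets. The condition that defines $\tau(G)$ is semistability in the sense of King \cite{King}. Its counterpart over $\mathbb C$ asks when $\rho^{-1}I$ is a sum of $t$ orthogonal projections. That question was settled by Kruglyak, Rabanovich and Samoilenko \cite{KRS}, and the threshold $1/(\rho(1-\rho))$ is theirs. We give a separate proof that works in positive characteristic and for Reed--Solomon codes. It uses extensions along Farey neighbours, an idea familiar from stable vector bundles. Lemma~\ref{lem:schofield} is a special case of a theorem of Schofield \cite{Sch}.

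Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:lower} and~\ref{sec:access} prove the two lower bounds. Section~\ref{sec:scheme} gives the schemes, and Section~\ref{sec:values} evaluates $\tau$ and $\kappa$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and the PIR model}

Throughout, $N>K\ge1$, $M\ge2$ and $[m]=\{1,\dots,m\}$. We write $S+\theta$ for $S\cup\{\theta\}$ and $\bar S$ for $[M]\setminus S$. The algebraic closure of $\F_q$ is denoted by $\Omega$.

The records $W_1,\dots,W_M\in\F_q^{K\times\ell}$ are independent and uniform, and $L=K\ell$. Let $G=(\g_1,\dots,\g_N)$ generate an $[N,K]$ MDS code over $\F_q$. Server $i$ stores
\[
C^{(i)}=(\g_i^\top W_1,\dots,\g_i^\top W_M)\in(\F_q^\ell)^M .
\]
A \emph{query} is a function $f:(\F_q^\ell)^M\to\F_q^{\gamma(f)}$, and a server answers by applying it to its content. For each $\theta\in[M]$, a \emph{scheme} specifies a finitely supported distribution of tuples $(f_1,\dots,f_N)$, independent of the records. The tuples of positive probability are called \emph{$\theta$-tuples}. There are two requirements.

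\begin{itemize}
\item[(1)] \emph{Correctness:} for every $\theta$-tuple, the answers $A_i=f_i(C^{(i)})$, $i\in[N]$, determine $W_\theta$.
\item[(2)] \emph{Privacy:} for every $i$, the distribution of $f_i$ does not depend on $\theta$.
\end{itemize}

The \emph{queries of server $i$} are the possible values of $f_i$. By privacy, each of them occurs in some $\theta$-tuple for every $\theta$.

\begin{definition}
The download is $D=\sum_i\mathbb E\,\gamma(f_i)$, and the scheme is \emph{capacity-achieving} if $D=L(1+\rho+\dots+\rho^{M-1})$. It is \emph{fixed-length} if $\gamma(f_i)$ depends only on $i$, and \emph{linear} if all queries are $\F_q$-linear. Let $R_j(f)\subseteq[\ell]$ be the set of positions of record $j$ on which $f$ depends. The \emph{access number} $\omega$ is the maximum of $\sum_{i,j}|R_j(f_i)|$ over all $\theta$ and all $\theta$-tuples. The scheme has \emph{optimal access} if $\omega=ML$.
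\end{definition}

Linear fixed-length schemes are the ones studied in \cite{XZ}.

\subsection{Balanced labellings and tilings}\label{sec:tilings}

In this subsection $G$ may be any $K\times N$ matrix over $\Omega$. A \emph{labelling} is a map $\pi:[N]\to\Z_t$, not necessarily onto. Let $G_a\subseteq\Omega^K$ be the span of the columns with label $a$. For a subspace $T\subseteq\Omega^K$ put $\deg_G T=\sum_a\dim(G_a\cap T)$.

\begin{definition}
The labelling $\pi$ is \emph{balanced} if the columns with any one label are linearly independent and $\rho\deg_GT\le\dim T$ for every subspace $T$. For an MDS matrix $G$, let $\tau(G)$ be the least $t$ for which there is a balanced labelling.
\end{definition}

Invertible row operations and nonzero column scalings preserve balance. We shall see in Section~\ref{sec:access} that $\tau(G)\le N$.

\begin{definition}
Let $\F\subseteq\Omega$ be a field containing the entries of $G$, and let $E\neq0$ be a finite-dimensional $\F$-space. Subspaces $V_a\subseteq E$, $a\in\Z_t$, form a \emph{tiling} for $\pi$ if each has dimension $\rho\dim E$ and
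\begin{equation}\label{eq:tiling}
\F^K\otimes E=\bigoplus_{i=1}^N\g_i\otimes V_{\pi(i)} .
\end{equation}
\end{definition}

Let $e$ be a multiple of $n$, and let $\mathbf V=(\mathbf V_a)$ be a tuple of $e\times\rho e$ matrices. Put
\[
\Delta_\pi(G;\mathbf V)=\det\big(\g_1\otimes\mathbf V_{\pi(1)},\dots,\g_N\otimes\mathbf V_{\pi(N)}\big),
\]
a determinant of order $Ke$. A tiling of $\F^e$ for $\pi$ exists exactly when $\Delta_\pi(G;\mathbf V)\ne0$ for some $\mathbf V$ over $\F$. We use the following known result.

\begin{proposition}[{\cite[Theorem 1.5]{IQS} with \cite[Theorem 1.8]{DM}}]\label{prop:nc}
Let $\mathcal B$ be a linear space of $m\times m$ matrices over an algebraically closed field. Suppose that for every subspace $U$, the space $\mathcal B(U)=\sum_{B\in\mathcal B}BU$ has dimension at least $\dim U$. Then the span of the matrices $B\otimes Z$, with $B\in\mathcal B$ and $Z$ of size $m\times m$, contains an invertible matrix.
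\end{proposition}

\begin{lemma}\label{lem:tiling}
If $\pi$ has a tiling, then $\pi$ is balanced. If $\pi$ is balanced, then $\Delta_\pi(G;\cdot)$ is a nonzero polynomial for $e=Kn^2$.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:tiling} holds with nonzero spaces $V_a$, and extend scalars to $\Omega$. Columns with the same label are then independent. The spaces $(G_a\cap T)\otimes V_a$ are independent subspaces of $T\otimes E$, so
\begin{equation}\label{eq:count}
\sum_a\dim V_a\cdot\dim(G_a\cap T)\le\dim E\cdot\dim T .
\end{equation}
For a tiling, this says that $\pi$ is balanced.

Conversely, let $\pi$ be balanced, and let $\mathcal B$ consist of the matrices $(\g_i\otimes\mathbf V_{\pi(i)})_i$ with $e=n$. They have order $Kn$ and map $\bigoplus_aG_a\otimes\Omega^k$ to $\Omega^K\otimes\Omega^n$. Given a subspace $U$ of the domain, choose the smallest subspaces $U_a\subseteq G_a$ with $U\subseteq\bigoplus_aU_a\otimes\Omega^k$, and put $T=\sum_aU_a$. The matrices $\mathbf V_a$ vary freely, so $\mathcal B(U)=T\otimes\Omega^n$. Hence
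\[
\dim U\le k\deg_GT\le n\dim T=\dim\mathcal B(U).
\]
The invertible matrix given by Proposition~\ref{prop:nc} has the form $(\g_i\otimes\mathbf V_{\pi(i)})_i$ with $e=Kn^2$.
\end{proof}

\section{The Lower Bound on Upload Cost}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider a capacity-achieving scheme for the MDS matrix $G$, assumed linear if $K=1$.
\begin{itemize}
\item[(a)] If the scheme is fixed-length, every server has at least $\tau(G)^{M-1}$ queries.
\item[(b)] In any case, every server has at least $\tau(G)^{M-1-j_0}$ queries, where $j_0$ is the least integer with $\rho^{-j_0}>1+K(n-k)$.
\end{itemize}
\end{theorem}

Section~\ref{sec:ident} records the equality conditions in the converse of \cite{BU}; similar conditions appear in \cite{XZ,ZYQT,ZTSL}. Section~\ref{sec:linear} shows that they force a linear structure even on nonlinear schemes. Section~\ref{sec:proof} counts the queries.

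\subsection{Identities for capacity-achieving schemes}\label{sec:ident}

For a query $f$ and $S\subseteq[M]$, let $h_f(S)=H(f(C)\mid C_{\bar S})$, where $C$ is uniform on $(\F_q^\ell)^M$ and entropy is in base $q$. Put $r_s=\ell(\rho+\dots+\rho^s)$, so that $r_0=0$ and $r_{s+1}=\rho(\ell+r_s)$.

\begin{lemma}\label{lem:ident}
A capacity-achieving scheme has the following properties.
\begin{itemize}
\item[(a)] For a $\theta$-tuple and $\theta\notin S$, the value $h=h_{f_i}(S)$ does not depend on $i$, and $\sum_ih_{f_i}(S+\theta)=K(\ell+h)$.
\item[(b)] For a $\theta$-tuple, $W_\theta$ together with any $K$ answers determines all the answers.
\item[(c)] $\sum_i\mathbb E\,h_{f_i}(S)=Nr_{|S|}$ for all $S$.
\item[(d)] If the scheme is fixed-length, then $h_f(S)=r_{|S|}$ for every query $f$ and every $S\ne[M]$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a $\theta$-tuple and a set $S$ not containing $\theta$. The contents of any set $\Gamma$ of $K$ servers are independent and uniform, so $H(A_\Gamma\mid W_{\bar S})=\sum_{i\in\Gamma}h_{f_i}(S)$. Together with correctness, this gives
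\begin{equation}\label{eq:chain}
\begin{split}
\sum_ih_{f_i}(S+\theta)&\ge H(A_{[N]}\mid W_{\overline{S+\theta}})=L+H(A_{[N]}\mid W_{\bar S})\\
&\ge L+\max_{|\Gamma|=K}\sum_{i\in\Gamma}h_{f_i}(S)\ \ge\ L+\rho\sum_ih_{f_i}(S).
\end{split}
\end{equation}
By privacy, $D_S=\sum_i\mathbb E\,h_{f_i}(S)$ does not depend on the desired record. We have $D_\emptyset=0$, $D_{S+\theta}\ge L+\rho D_S$ and $D_{[M]}\le D$. Along any maximal chain of subsets, these inequalities yield $D\ge L(1+\dots+\rho^{M-1})$. At capacity they must all be equalities, which proves (c).

Consequently \eqref{eq:chain} holds with equality for every $\theta$-tuple. This gives (a), and the case $S=[M]\setminus\{\theta\}$ gives (b). Also $h_f([M])=\gamma(f)$ for every query. In a fixed-length scheme, (a) therefore gives $h_f(S)=(D-L)/K=r_{M-1}$ when $|S|=M-1$. The rest of (d) follows from (a) by downward induction on $|S|$.
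\end{proof}

\subsection{The linear structure of capacity-achieving schemes}\label{sec:linear}

A row operation on $G$ changes the coordinates of the records, and a column scaling multiplies the content of one server by a constant. Neither affects the number of queries or the sets $R_j(f)$. We may thus assume that $G=(I_K\mid G')$, where the first row and the first column of $G'$ consist of ones.

Let $\F$ be the subfield of $\F_q$ generated by the entries of $G$, and let $m=[\F_q:\F]$. Let $X$ be the space of $\F$-linear forms on $\F_q^\ell$, so that $\dim X=m\ell$. For a query $f$ and $S\ne[M]$, define the group of periods
\[
Z_S(f)=\{z\in(\F_q^\ell)^S:\ f(c+z)=f(c)\text{ for all }c\},
\]
where $z$ is extended by zero outside $S$. Let $P_S(f)\subseteq X^S$ be the space of forms that vanish on $Z_S(f)$.

\begin{lemma}\label{lem:linear}
Under the assumptions of Theorem~\ref{thm:lower}, the following hold for all $S\ne[M]$.
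\begin{itemize}
\item[(a)] $Z_S(f)$ is an $\F$-space, and $\dim P_S(f)=m\,h_f(S)$. For $S'\subseteq S$, the projection of $P_S(f)$ to $X^{S'}$ is $P_{S'}(f)$.
\item[(b)] For a $\theta$-tuple and $\theta\notin S$, the space $P=P_S(f_i)$ does not depend on $i$.
\item[(c)] If in addition $|S|\le M-2$, then $\F^K\otimes(P\oplus X)=\bigoplus_i\g_i\otimes P_{S+\theta}(f_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a $\theta$-tuple and put $S_0=[M]\setminus\{\theta\}$. Let $i\le K<i'$, and let $\lambda\neq0$ be the entry of $G$ in row $i$ and column $i'$. Add $z\in(\F_q^\ell)^{S_0}$ to the $i$th rows of the records in $S_0$. The contents of servers $i$ and $i'$ change by $z$ and $\lambda z$. The record $W_\theta$ and the contents of the other $K-1$ servers in $[K]$ do not change. By Lemma~\ref{lem:ident}(b),
\begin{equation}\label{eq:iff}
f_i(c+z)=f_i(c)\iff f_{i'}(c'+\lambda z)=f_{i'}(c')
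\end{equation}
whenever $(c,c')$ is a possible pair of contents of the two servers.

If $K\ge2$, every pair is possible, so neither side of \eqref{eq:iff} depends on $c$ or $c'$. For linear queries this independence is immediate. Thus any $z$ that preserves an answer at one point is a period, and $Z_{S_0}(f_{i'})=\lambda Z_{S_0}(f_i)$. The ones in $G'$ show that all $N$ groups $Z_{S_0}(f_i)$ coincide. This common group is stable under multiplication by the entries of $G$, so it is an $\F$-space. For $S\subseteq S_0$ we have $Z_S(f_i)=Z_{S_0}(f_i)\cap(\F_q^\ell)^S$, and (b) follows.

Every query occurs in a $\theta$-tuple for every $\theta$. Hence, for every $S\ne[M]$ and every fixed $c_{\bar S}$, knowing $f(c)$ is equivalent to knowing $c_S$ modulo the $\F$-space $Z_S(f)$. This proves (a).

For (c), set the records outside $S+\theta$ to zero. The $i$th answer is then equivalent to the values of the forms in $\g_i\otimes P_{S+\theta}(f_i)$. By correctness, the sum of these $N$ spaces contains $\F^K\otimes(0\oplus X)$, the space of all forms in $W_\theta$. Its projection to the records in $S$ is $\sum_i\g_i\otimes P=\F^K\otimes P$. So the sum equals $\F^K\otimes(P\oplus X)$. It is direct because the dimensions add up, by Lemma~\ref{lem:ident}(a).
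\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}

For $0\le j\le M-1$, let $\mathcal P_j$ be the set of spaces $P_{[j]}(f)$, where $f$ ranges over the queries of all servers. These sets are the levels of a tree in which the parent of a space is its projection. By Lemma~\ref{lem:linear}(b) with $\theta=M$, each element of $\mathcal P_{M-1}$ arises from a query of every server. So every server has at least $|\mathcal P_{M-1}|$ queries.

Let $1\le j\le M-1$ and $P\in\mathcal P_{j-1}$. Choose a $j$-tuple containing a query that gives $P$. The spaces $P_{[j]}(f_i)$, $i\in[N]$, are children of $P$ and lie in $E=P\oplus X$. Give two servers the same label when their spaces are equal. By Lemma~\ref{lem:linear}(c), equation \eqref{eq:tiling} holds for this labelling.

(a) By Lemma~\ref{lem:ident}(d), each child has dimension $mr_j=\rho\dim E$. The children in our tuple therefore form a tiling, and the labelling is balanced by Lemma~\ref{lem:tiling}. Hence $P$ has at least $\tau(G)$ children, and $|\mathcal P_{M-1}|\ge\tau(G)^{M-1}$.

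(b) We may assume $j_0<M-1$. By Lemma~\ref{lem:ident}(c), some node at level $j_0$ has dimension at least $mr_{j_0}$. Let $P$ be this node or one of its descendants. Every child $V$ of $P$ has $\dim V\ge\dim P\ge mr_{j_0}$, so
\[
\frac{\dim E}{\dim V}\le1+\frac{\ell}{r_{j_0}}=\frac nk+\frac{n-k}{k(\rho^{-j_0}-1)}<\frac nk+\frac1{kK}.
\]
By \eqref{eq:count}, $k\deg_GT<n\dim T+1$ for every $T$. Both sides are integers, so the labelling is balanced. Thus each of these nodes at a level below $M-1$ has at least $\tau(G)$ children. \qed

\section{The Lower Bound under Optimal Access}\label{sec:access}

\begin{definition}
A \emph{cover with $t$ classes} consists of a partition of $[N]$ into $t$ nonempty classes and a nonempty list $F_1,\dots,F_e$ of $K$-subsets of $[N]$. Each $F_s$ must be a union of classes, and each $i\in[N]$ must lie in exactly $\rho e$ members of the list. Let $\kappa=\kappa(N,K)$ be the least possible $t$.
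\end{definition}

Without the partition, these lists are the capacity-achieving matrices of \cite{KLRG} for an MDS code. Cyclic intervals show that $\kappa\le N$.

Given a cover, label each server by its class. Let $V_a\subseteq\F_q^e$ be spanned by the unit vectors whose index $s$ is such that $F_s$ contains class $a$. Each coordinate then belongs to exactly $K$ servers, whose columns form a basis. We obtain a \emph{coordinate tiling}, valid for every MDS matrix and after any permutation of the servers. In particular $\tau(G)\le\kappa$.

\begin{theorem}\label{thm:access}
Consider a fixed-length capacity-achieving scheme, assumed linear if $K=1$. Then $\omega\ge ML$. If $\omega=ML$, every server has at least $\kappa^{M-1}$ queries. Moreover,
\begin{equation}\label{eq:kappalower}
\kappa^{1+\kappa/2}\ge n .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ident}(d), $|R_j(f)|\ge h_f(\{j\})=\rho\ell$ for all $f$ and $j$. Hence $\omega\ge NM\rho\ell=ML$, as in \cite{XZ}. Suppose that $\omega=ML$. Then every $R_j(f)$ has size $\rho\ell$.

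Fix a $j$-tuple, and put $F_s=\{i:s\in R_j(f_i)\}$ for $s\in[\ell]$. The $s$th column of $W_j$ can be recovered only if $|F_s|\ge K$. Since $\sum_s|F_s|=K\ell$, every $F_s$ has size $K$. Grouping the servers by the set $R_j(f_i)$ now gives a cover. So $R_j(f_i)$ takes at least $\kappa$ values.

A position lies outside $R_j(f)$ exactly when every change in that position is a period of $f$. Thus, for $j\le M-1$, the space $P_{[j]}(f)$ determines $R_j(f)$. Every internal node of the tree in Section~\ref{sec:proof} therefore has at least $\kappa$ children, which gives the bound $\kappa^{M-1}$.

To prove \eqref{eq:kappalower}, take a cover with $\kappa$ classes, and let $\chi_s\in\{0,1\}^\kappa$ indicate the classes in $F_s$. The all-one vector $\mathbf 1$ lies in the rational span of the $\chi_s$. Write $\mathbf 1=\sum_sy_s\chi_s$ using a linearly independent subfamily. By Cramer's rule, the $y_s$ have a common denominator $\delta$ that is a nonzero minor of a $0/1$ matrix with $\kappa$ rows. Hadamard's inequality gives $|\delta|\le\kappa^{\kappa/2}$. Taking the inner product with the vector of class sizes gives $\sum_sy_s=n/k$, so $k$ divides $\delta$. Finally, each class has at most $K$ elements, so $n\le\kappa k\le\kappa^{1+\kappa/2}$.
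\end{proof}

\section{General Coded PIR Schemes with Small Upload}\label{sec:scheme}

\begin{theorem}\label{thm:scheme}
For every MDS matrix $G$ over $\F_q$, there are linear fixed-length capacity-achieving schemes over $\F_q$ with
\begin{itemize}
\item[(a)] $\tau(G)^{M-1}$ queries per server;
\item[(b)] optimal access and at most $\kappa^M$ queries per server.
\end{itemize}
\end{theorem}

Both schemes are built from a tiling. We first show a tiling that uses fewer labels than any coordinate tiling.

\subsection{An example}

\begin{example}\label{ex}
Let $G$ be any $[7,3]$ MDS matrix. Its columns are seven points of a projective plane, no three of them collinear. The lines $\g_5\g_6$ and $\g_5\g_7$ cannot both pass through the intersection of $\g_1\g_2$ and $\g_3\g_4$. After exchanging $\g_6$ and $\g_7$ if necessary, the classes $\{1,2\},\{3,4\},\{5,6\},\{7\}$ therefore span, in a suitable basis,
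\[
G_1=\langle e_2,e_3\rangle,\quad G_2=\langle e_1,e_3\rangle,\quad G_3=\langle e_1,e_2\rangle,\quad G_4=\langle e_1+e_2+e_3\rangle .
\]
In $E=\F_q^7$, with unit vectors $u_1,\dots,u_7$, take
\[
V_1=\langle u_1,u_4,u_5\rangle,\quad V_2=\langle u_2,u_6,u_7\rangle,\quad V_3=\langle u_3,u_4+u_6,u_5+u_7\rangle,\quad V_4=\langle u_1,u_2,u_3\rangle .
\]
A linear form on $\F_q^3\otimes E$ is a triple $(\psi_1,\psi_2,\psi_3)$ of forms on $E$. Suppose that it vanishes on every $G_a\otimes V_a$. Then $\psi_1$ vanishes on $V_2+V_3$, so it is a multiple of the first coordinate. Likewise $\psi_2$ and $\psi_3$ are multiples of the second and third coordinates. Their sum vanishes on $V_4$, so all three are zero. Hence the $V_a$ form a tiling and $\tau(G)\le4$.

A cover with at most four classes would have class sizes $(3,3,1)$, $(3,2,2)$, $(3,2,1,1)$ or $(2,2,2,1)$. In the first two cases some class lies in no $F_s$. In the third, the pair is covered as often as the two singletons together. In the fourth, the singleton lies in every $F_s$. So $\kappa\ge5$. For every $[7,3]$ MDS code, $4^{M-1}$ queries per server thus suffice, while fixed-length schemes with optimal access need at least $5^{M-1}$.
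\end{example}

\subsection{Formal description of the general scheme}\label{sec:formal}

Let $V_a\subseteq E=\F_q^e$, $a\in\Z_t$, be subspaces of dimension $\rho e$. Put
\begin{equation}\label{eq:L}
\ell=(n-k)e^M,\qquad L=K(n-k)e^M .
\end{equation}
Identify $\F_q^\ell$ with $\F_q^{\ell/e}\otimes E$, and let $U_a=\F_q^{\ell/e}\otimes V_a$. Let $Y=\F_q^k\otimes E^{\otimes M}$, and let $Y_{j,a}\subseteq Y$ be obtained by replacing the $j$th factor $E$ with $V_a$. Then
\[
\dim Y/Y_{j,a}=ke^M(1-\rho)=\rho\ell=\dim U_a .
\]
We can therefore fix public linear maps $B_{j,a}:Y\to\F_q^\ell$ with kernel $Y_{j,a}$ and image $U_a$.

\emph{Response phase.} A query is named by a vector $(a_1,\dots,a_M)\in\Z_t^M$. On receiving it, server $i$ considers the linear form
\begin{equation}\label{eq:answer}
\phi_i(y)=\sum_{j=1}^M\g_i^\top W_jB_{j,a_j}\,y,\qquad y\in Y .
\end{equation}
This form vanishes on $\F_q^k\otimes V_{a_1}\otimes\dots\otimes V_{a_M}$. The server returns its values on a fixed basis of a complement of that subspace. The answer has $ke^M(1-\rho^M)$ symbols and determines $\phi_i$.

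\emph{Query phase.} To retrieve $W_\theta$, the user follows one of two rules.
\begin{itemize}
\item[(Q1)] Suppose that the $V_a$ form a tiling for each labelling $\pi+z$, $z\in\Z_t$. Choose $a_j\in\Z_t$, $j\ne\theta$, independently and uniformly. Send them to server $i$ together with $a_\theta=\pi(i)-\sum_{j\ne\theta}a_j$.
\item[(Q2)] Suppose that the $V_a$ form the coordinate tiling of a cover, with labelling $\pi$. Identify $[N]$ with $\Z_N$, and choose $z_1,\dots,z_M\in\Z_N$ independently and uniformly. Send server $i$ the labels $a_j=\pi(z_j)$ for $j\ne\theta$ and $a_\theta=\pi(z_\theta+i)$.
\end{itemize}

\subsection{Properties of the scheme}

\emph{Correctness.} Under either rule, the labels $a_j$ with $j\ne\theta$ are common to all servers. If $\sigma(i)$ denotes the label $a_\theta$ sent to server $i$, then the $V_a$ form a tiling for $\sigma$. Tensoring \eqref{eq:tiling} with the remaining factors gives
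\begin{equation}\label{eq:two}
\F_q^K\otimes Y=\bigoplus_i\g_i\otimes Y_{\theta,\sigma(i)},\qquad
\F_q^K\otimes\F_q^\ell=\bigoplus_i\g_i\otimes U_{\sigma(i)} .
\end{equation}
Put $J=\sum_{j\ne\theta}W_jB_{j,a_j}$. For $y\in Y_{\theta,\sigma(i)}$, equation \eqref{eq:answer} reads $\phi_i(y)=\g_i^\top Jy$. By the first identity in \eqref{eq:two}, these values determine $J$. Subtracting $\g_i^\top J$ from $\phi_i$ reveals $\g_i^\top W_\theta u$ for all $u\in U_{\sigma(i)}$. By the second identity, these values determine $W_\theta$.

\emph{Privacy and upload.} Under (Q1), server $i$ sees a uniform element of $\{a\in\Z_t^M:\sum_ja_j=\pi(i)\}$, a set of size $t^{M-1}$. Under (Q2), it sees $M$ independent labels, each distributed as $\pi(z)$ for uniform $z$, so it has at most $t^M$ queries. Neither distribution depends on $\theta$.

\emph{Download.} We have $D=Nke^M(1-\rho^M)=L(1-\rho^M)/(1-\rho)$, so the scheme achieves capacity.

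\emph{Access.} Under (Q2), each $U_a$ is a coordinate subspace of dimension $\rho\ell$. Each server reads $\rho\ell$ symbols of each record, so $\omega=ML$.

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Part (b) is rule (Q2) applied to a cover with $\kappa$ classes. For (a), take a balanced labelling $\pi$ with $t=\tau(G)$. Its shifts $\pi+z$ are also balanced. By Lemma~\ref{lem:tiling}, the polynomial $\prod_{z\in\Z_t}\Delta_{\pi+z}(G;\cdot)$ is nonzero for $e=Kn^2$, so it has a nonzero value over some finite extension of $\F_q$. This gives one family of subspaces that is a tiling for all the shifts. It remains so when $E$ and the $V_a$ are regarded as $\F_q$-spaces. Now apply (Q1).
\end{proof}

\section{The Parameters $\tau$ and $\kappa$}\label{sec:values}

Write $v_s(x)=(1,x,\dots,x^{s-1})^\top$. A \emph{Reed--Solomon matrix} with $s$ rows has columns $v_s(x_i)$ for distinct points $x_i$. Fix $N$ and $K$. We say that a property holds for \emph{almost all} matrices of a given kind if it fails for a fraction $O(1/q)$ of those over $\F_q$, with a constant depending only on $N$.

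\begin{theorem}\label{thm:tau}
Let $\tau^*$ be as in \eqref{eq:taustar}.
\begin{itemize}
\item[(a)] Every MDS matrix has $\tau(G)\ge\tau^*$.
\item[(b)] Almost all Reed--Solomon matrices have $\tau(G)=\tau^*$.
\item[(c)] Almost all MDS matrices have $\tau(G)=\tau^*$ and admit the scheme of Theorem~\ref{thm:scheme}(a) with $L=K(n-k)n^M$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:kappa}
Let $c=\lceil1/\min\{\rho,1-\rho\}\rceil$. There is a cover with $e=n$ and at most $(c+1)(1+\log_2n)$ classes. In particular $\kappa\le(c+1)(1+\log_2n)$.
\end{theorem}

\subsection{Gluing Reed--Solomon matrices}

Fix $t$ and work over $\Omega$. We call a matrix \emph{balanced} when it is equipped with a balanced labelling by $\Z_t$. Its \emph{rate} is the number of rows divided by the number of columns. Let $A$ and $B$ be balanced, of sizes $k_1\times n_1$ and $k_2\times n_2$ and with rates $\rho_A$ and $\rho_B$. Restriction followed by projection defines a linear map
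\[
\partial:\operatorname{Hom}(\Omega^{k_2},\Omega^{k_1})\longrightarrow\bigoplus_{a\in\Z_t}\operatorname{Hom}(B_a,\Omega^{k_1}/A_a).
\]

\begin{lemma}\label{lem:gap}
If $\rho_B<\rho_A$, then $t\rho_A(1-\rho_B)\ge1$. If this last inequality is strict, then $\partial$ is not onto after some cyclic shift of the labels of $B$.
\end{lemma}

\begin{proof}
Let $\varphi\in\ker\partial$ have image $T$. Since $\varphi(B_a)\subseteq A_a\cap T$,
\[
\dim T/\rho_A\ \ge\ \deg_AT\ \ge\ n_2-\deg_B\ker\varphi\ \ge\ \dim T/\rho_B .
\]
Hence $T=0$, and $\partial$ is injective for every shift of the labels of $B$. The average dimension of its cokernel over the $t$ shifts is therefore
\[
n_2(k_1-n_1/t)-k_1k_2=n_1n_2\big(\rho_A(1-\rho_B)-1/t\big).
\]
Both claims follow.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $A$ and $B$ be balanced Reed--Solomon matrices, and put $\delta=k_1n_2-k_2n_1$. Suppose that either $\delta=0$, or $\delta=1$ and $t\rho_A(1-\rho_B)>1$. Then there is a balanced Reed--Solomon matrix of size $(k_1+k_2)\times(n_1+n_2)$.
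\end{lemma}

\begin{proof}
Let $x_i$ be the points of $A$ and $y_i$ those of $B$. For $p\notin\{x_i\}$ and $z\notin\{y_i\}$, let $\eta(p,z)$ be the $k_1\times n_2$ matrix with columns $v_{k_1}(p)/(y_i-z)$. Put
\[
Q=\begin{pmatrix}A&\eta(p,z)\\0&B\end{pmatrix},
\]
with the labels inherited from $A$ and $B$. Columns of $Q$ with the same label are independent.

\emph{(1) $Q$ can be made balanced.} For $T\subseteq\Omega^{k_1}\oplus\Omega^{k_2}$, let $T_1=T\cap\Omega^{k_1}$ and let $T_2$ be the projection of $T$ to $\Omega^{k_2}$. Then $\deg_QT\le\deg_AT_1+\deg_BT_2$. The balance of $A$ and $B$ gives
\begin{equation}\label{eq:excess}
(k_1+k_2)\deg_QT-(n_1+n_2)\dim T\ \le\ \delta\left(\frac{\dim T_2}{k_2}-\frac{\dim T_1}{k_1}\right).
\end{equation}
If $\delta=0$, then $Q$ is balanced.

Let $\delta=1$. By Lemma~\ref{lem:gap}, we can shift the labels of $B$ so that $\partial$ is not onto. The columns of $B$ with label $a$ are a basis of $B_a$, so a $k_1\times n_2$ matrix $\eta$ is the same as a family of maps $\eta_a:B_a\to\Omega^{k_1}$. The vectors $v_{k_1}(p)$ span $\Omega^{k_1}$, and the functions $z\mapsto1/(y_i-z)$ are linearly independent. Hence the matrices $\eta(p,z)$ span all $k_1\times n_2$ matrices. Choose $p$ and $z$ so that the class of $\eta=\eta(p,z)$ lies outside the image of $\partial$.

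The left side of \eqref{eq:excess} is an integer. If it is positive, then $T_1=0$, $T_2=\Omega^{k_2}$ and $\deg_QT=n_2$. So $T$ is the graph of a map $\varphi:\Omega^{k_2}\to\Omega^{k_1}$, and each $Q_a\cap T$ projects onto $B_a$. This means that $\varphi(b)-\eta_a(b)\in A_a$ for all $a$ and all $b\in B_a$. The class of $\eta$ is then $\partial\varphi$, a contradiction. Thus $Q$ is balanced.

\emph{(2) $Q$ is a limit of Reed--Solomon matrices.} Translating the points of $A$ or of $B$ is a row operation, so we may assume $p=z=0$. Take the matrix with $k_1+k_2$ rows and columns $v_{k_1+k_2}(x_i)$ and $v_{k_1+k_2}(\varepsilon/y_i)$, and number its rows from $s=0$. Multiply row $s$ by $\varepsilon^{-\min\{s,k_2\}}$, and multiply the two kinds of columns by $(\varepsilon/x_i)^{k_2}$ and $y_i^{k_2-1}$, respectively. The entries in row $s$ become
\[
\varepsilon^{\max\{k_2-s,0\}}\,x_i^{\,s-k_2}\qquad\text{and}\qquad\varepsilon^{\max\{s-k_2,0\}}\,y_i^{\,k_2-1-s}.
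\]
They are polynomials in $\varepsilon$, and at $\varepsilon=0$ they give $Q$ up to the order of the rows. By Lemma~\ref{lem:tiling}, some determinant $\Delta_\pi(\,\cdot\,;\mathbf V)$ is nonzero at $\varepsilon=0$. It is then nonzero for all but finitely many $\varepsilon$, and for these the matrix is balanced. Choose such an $\varepsilon\neq0$ for which the points are distinct.
\end{proof}

\subsection{Tilings of dimension $n$}

The next lemma lets us reduce $e$ from $Kn^2$ to $n$ for a general matrix. We include Schofield's dimension count \cite{Sch} to make clear that it holds in every characteristic.

\begin{lemma}\label{lem:schofield}
Let $K,e\ge0$, $0\le w_a\le K$ and $0\le v_a\le e$ be integers. Suppose that $\sum_aA_a\otimes V_a$ is never a direct sum when $A_a\subseteq\Omega^K$ and $V_a\subseteq\Omega^e$ have dimensions $w_a$ and $v_a$. Then every such family $(A_a)$ has a subspace $T\subseteq\Omega^K$ with $\sum_av_a\dim(A_a\cap T)>e\dim T$.
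\end{lemma}

\begin{proof}
We use induction on $K$; the hypothesis cannot hold for $K=0$. Put $\chi=Ke-\sum_aw_av_a$. If $\chi<0$, take $T=\Omega^K$. Otherwise let $\mathcal R$ be the product of Grassmannians that parametrizes all the $A_a$ and $V_a$. At every point of $\mathcal R$, the bilinear forms $\psi$ vanishing on all $A_a\times V_a$ form a space of dimension at least $\chi+1\ge1$.

For $\psi\ne0$, let $r$ be its rank and let $A'$ and $V'$ be its left and right kernels. Put $w'_a=\dim(A_a\cap A')$ and $v'_a=\dim(V_a\cap V')$. These numbers take finitely many values, and $\mathcal R$ is irreducible. So, for one choice of them, the corresponding set $\mathcal Z$ of triples $((A_a),(V_a),\psi)$ has dense image in $\mathcal R$ and satisfies $\dim\mathcal Z\ge\dim\mathcal R+\chi+1$.

We bound $\dim\mathcal Z$ from above. Forms of rank $r$ have $r(K+e-r)$ parameters. Fix $\psi$ and an index $a$, which we drop from the notation. The images of the two subspaces modulo $A'$ and $V'$ have dimensions $x=w-w'$ and $y=v-v'$. They are orthogonal, so $x+y\le r$ and they have $x(r-x)+y(r-x-y)$ parameters. Given the images, the subspaces have at most $w(K-r+x-w)+v(e-r+y-v)$ parameters. The total for this index is
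\begin{align*}
&w(K-w)+v(e-v)-xy-w'(r-x)-v'(r-y)\\
&\qquad\le w(K-w)+v(e-v)-wv+w'v' .
\end{align*}
Summing over $a$ gives $\dim\mathcal Z\le\dim\mathcal R+\chi-(K-r)(e-r)+\sum_aw'_av'_a$. Therefore
\begin{equation}\label{eq:overfull}
\sum_aw'_av'_a>(K-r)(e-r).
\end{equation}

The existence of a $(K-r)$-dimensional subspace $A'$ with $\dim(A_a\cap A')\ge w'_a$ for all $a$ is a closed condition on $(A_a)$, since Grassmannians are projective. It holds on a dense set, and hence always. The same applies to $(V_a)$. By \eqref{eq:overfull}, the hypothesis of the lemma now holds with $K-r$ and $w'_a$ in place of $K$ and $w_a$. Given $(A_a)$, apply the induction hypothesis inside $A'$ to subspaces of $A_a\cap A'$ of dimension $w'_a$. This produces the required $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tau}}

We first show that, for each $t$, the following statements about labellings by $\Z_t$ are equivalent.
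\begin{itemize}
\item[(i)] Some $K\times N$ matrix over $\Omega$ is balanced.
\item[(ii)] $t\rho^+(1-\rho^-)>1$, that is, $t\ge\tau^*$.
\item[(iii)] Some $K\times N$ Reed--Solomon matrix over $\Omega$ is balanced.
\end{itemize}
Call a reduced fraction $k'/n'$ \emph{realizable} if there is a balanced $k'\times n'$ Reed--Solomon matrix. The fraction $1/u$ is realizable for $u\le t$, by giving the columns distinct labels. If $\rho$ is realizable, then (iii) follows by gluing $d$ copies, using Lemma~\ref{lem:glue} with $\delta=0$. Clearly (iii) implies (i). So it suffices to assume (i) or (ii), and to deduce both (ii) and the realizability of $\rho$. Note that (i) implies $N\le tK$.

If $k=1$, then $\rho^-=0$ and $\rho^+=1/(n-1)$, so (ii) says that $t\ge n$. This also follows from (i), and it makes $\rho$ realizable.

Let $k\ge2$ and $u=\lfloor n/k\rfloor$. Start with the interval $(1/(u+1),1/u)$. Split it at the mediant of its endpoints, keep the part that contains $\rho$, and repeat. By the standard properties of Farey fractions, every interval $(\sigma^-,\sigma^+)=(k_2/n_2,k_1/n_1)$ obtained in this way has $k_1n_2-k_2n_1=1$. The process ends with $(\rho^-,\rho^+)$, whose mediant is $\rho$.

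Under (i) we have $t\ge n/k>u$, and under (ii) we have $t>1/\rho^+\ge u$. So the endpoints of the first interval are realizable. Suppose that the endpoints of the current interval are realizable. We claim that
\begin{equation}\label{eq:strict}
t\sigma^+(1-\sigma^-)>1 .
\end{equation}
Under (ii), this holds because $\sigma^-\le\rho^-$ and $\sigma^+\ge\rho^+$. Under (i), apply Lemma~\ref{lem:gap} to a matrix realizing $\sigma^+$ and the given matrix of rate $\rho$. It gives $t\sigma^+(1-\rho)\ge1$, and \eqref{eq:strict} follows since $\sigma^-<\rho$. By Lemma~\ref{lem:glue}, the mediant is realizable. At the last interval, \eqref{eq:strict} is (ii) and the mediant is $\rho$. This proves the equivalence, and with it part (a).

For (b), let $\pi$ be the labelling given by (iii) with $t=\tau^*$. By Lemma~\ref{lem:tiling}, there is a tuple $\mathbf V$ over $\Omega$ with $e=Kn^2$ such that $\Delta_\pi\big((v_K(x_i))_i;\mathbf V\big)$ is a nonzero polynomial in $x_1,\dots,x_N$. Its degree is at most $K^3n^2$. By the Schwartz--Zippel lemma it vanishes on at most a fraction $K^3n^2/q$ of $\F_q^N$. At all other points $\pi$ is balanced. Tuples with a repeated point form a fraction $O(1/q)$, so (b) follows.

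For (c), apply Lemma~\ref{lem:schofield} with $w_a=|\pi^{-1}(a)|$, $e=n$ and $v_a=k$. A balanced matrix violates its conclusion, so some sum $\sum_aA_a\otimes V_a$ is direct. Thus, for $e=n$, the determinant $\Delta_\pi(G;\mathbf V)$ is a nonzero polynomial in $G$ and $\mathbf V$, of degree $Kn$ in each. Hence all but a fraction $O(1/q)$ of the matrices $G$ over $\F_q$ are MDS and have $\Delta_\pi(G;\cdot)\ne0$. For such a $G$, the labelling $\pi$ is balanced, and $\prod_z\Delta_{\pi+z}(G;\cdot)$ is a nonzero polynomial of degree $\tau^*Kn$. It has a nonzero value over $\F_q$ once $q>\tau^*Kn$. Rule (Q1) then applies with $e=n$, and \eqref{eq:L} gives $L=K(n-k)n^M$. \qed

\subsection{Proof of Theorem~\ref{thm:kappa}}

Put $m_0=n$. As long as $m_j\ge c+2$, choose $c_j\in\{c,c+1\}$ with the parity of $m_j$, and put $m_{j+1}=(m_j-c_j)/2\ge1$. This stops at an index $J\le\log_2n$, where we put $c_J=m_J\le c+1$ and $m_{J+1}=0$. Then $n=\sum_j2^jc_j$. Partition $[N]$ into $c_j$ classes of size $2^jd$ for each $0\le j\le J$. There are at most $(c+1)(1+\log_2n)$ classes.

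For $0\le s<n$, define
\[
z_j(s)=\left\lfloor\frac{km_j+s}{n}\right\rfloor,\qquad y_j(s)=z_j(s)-2z_{j+1}(s).
\]
We have $z_0(s)=k$, $z_{J+1}(s)=0$ and $\sum_sz_j(s)=km_j$. Hence
\begin{equation}\label{eq:sums}
\sum_j2^jy_j(s)=k,\qquad\sum_sy_j(s)=kc_j .
\end{equation}
For $j<J$ we have $|y_j(s)-\rho c_j|<2$ and $1\le\rho c_j\le c_j-1$, so $0\le y_j(s)\le c_j$. The same bounds hold for $y_J(s)=\lfloor\rho c_J+s/n\rfloor$.

Arrange the classes of size $2^jd$ in a cycle. For $s=0,\dots,n-1$ in turn, put the next $y_j(s)$ classes of this cycle into $F_s$, and do so for every $j$. By \eqref{eq:sums}, each $F_s$ has $K$ elements and each class is used exactly $k$ times. This is the required cover. \qed

\medskip
With this cover, rule (Q2) gives every MDS code an optimal-access scheme with $L=K(n-k)n^M$. Combining Theorems~\ref{thm:lower}--\ref{thm:kappa}, we obtain the following.

\begin{corollary}
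Let $M\ge2$, and consider fixed-length capacity-achieving schemes, assumed linear if $K=1$.
\begin{itemize}
\item[(a)] The minimum upload cost, summed over the servers, is $N(M-1)\log_2\tau(G)$ bits. It equals $N(M-1)\log_2\tau^*$ for almost all MDS codes and almost all Reed--Solomon codes.
\item[(b)] With optimal access, the minimum lies between $N(M-1)\log_2\kappa$ and $NM\log_2\kappa$ bits for every MDS code. If $n\to\infty$ with $\rho$ bounded away from $0$ and $1$, then $\log_2\kappa=(1+o(1))\log_2\log_2n$.
\end{itemize}
\end{corollary}

\section{Conclusions}

We determined the minimum upload cost of fixed-length capacity-achieving PIR for every MDS code, with linearity assumed only when $K=1$, and evaluated it for almost all codes over large fields. Xu and Zhang showed that optimal access is compatible with minimum sub-packetization. It is not compatible with minimum upload whenever $\tau(G)<\kappa$. This is the case for every $[7,3]$ MDS code, and for almost all codes once $n$ is large and the rate is bounded away from $0$ and $1$.

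Some questions remain open. For an arbitrary MDS matrix we know only that $\tau^*\le\tau(G)\le\kappa$, and we have no example with $\tau(G)>\tau^*$. For a particular code, including a Reed--Solomon code, the scheme of Theorem~\ref{thm:scheme}(a) may have $e>n$ in \eqref{eq:L}. We also do not know whether the factor $n(n-k)$ in the sub-packetization of Theorem~\ref{thm:tau}(c) can be reduced without increasing the upload.

\begin{thebibliography}{99}
\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. \emph{J. ACM} 45 (1998), 965--981.
\bibitem{SJ} H. Sun, S. A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory} 63 (2017), 4075--4088.
\bibitem{TSC} C. Tian, H. Sun, J. Chen. Capacity-achieving private information retrieval codes with optimal message size and upload cost. \emph{IEEE Trans. Inf. Theory} 65 (2019). arXiv:1808.07536.
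\bibitem{SJLDC} H. Sun, S. A. Jafar. On the capacity of locally decodable codes. \emph{IEEE Trans. Inf. Theory} 66 (2020). arXiv:1812.05566.
\bibitem{BU} K. Banawan, S. Ulukus. The capacity of private information retrieval from coded databases. \emph{IEEE Trans. Inf. Theory} 64 (2018), 1945--1956.
\bibitem{XZ} J. Xu, Z. Zhang. On sub-packetization and access number of capacity-achieving PIR schemes for MDS coded non-colluding servers. \emph{Sci. China Inf. Sci.} 61 (2018). arXiv:1712.02466.
\bibitem{ZYQT} J. Zhu, Q. Yan, C. Qi, X. Tang. A new capacity-achieving private information retrieval scheme with (almost) optimal file length for coded servers. \emph{IEEE Trans. Inf. Forensics Secur.} 15 (2020). arXiv:1903.06921.
\bibitem{ZTSL} R. Zhou, C. Tian, H. Sun, T. Liu. Capacity-achieving private information retrieval codes from MDS-coded databases with minimum message size. \emph{IEEE Trans. Inf. Theory} 66 (2020). arXiv:1903.08229.
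\bibitem{TGE} R. Tajeddine, O. W. Gnilke, S. El Rouayheb. Private information retrieval from MDS coded data in distributed storage systems. \emph{IEEE Trans. Inf. Theory} 64 (2018), 7081--7093.
\bibitem{King} A. D. King. Moduli of representations of finite dimensional algebras. \emph{Quart. J. Math.} 45 (1994), 515--530.
\bibitem{KRS} S. A. Kruglyak, V. I. Rabanovich, Yu. S. Samoilenko. On sums of projections. \emph{Funct. Anal. Appl.} 36 (2002), 182--195.
\bibitem{Sch} A. Schofield. General representations of quivers. \emph{Proc. London Math. Soc.} 65 (1992), 46--64.
\bibitem{IQS} G. Ivanyos, Y. Qiao, K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Comput. Complexity} 27 (2018). arXiv:1512.03531.
\bibitem{DM} H. Derksen, V. Makam. Polynomial degree bounds for matrix semi-invariants. \emph{Adv. Math.} 310 (2017). arXiv:1512.03393.
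\bibitem{KLRG} S. Kumar, H.-Y. Lin, E. Rosnes, A. Graell i Amat. Achieving maximum distance separable private information retrieval capacity with linear codes. \emph{IEEE Trans. Inf. Theory} 65 (2019). arXiv:1712.03898.
\end{thebibliography}

\end{document}
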